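# Deterministic Linear Classification in the Streaming Model: Conditional Pass Lower Bounds for Heavy Hitters

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the largest weights of an $\ell_2$-regularized linear classifier can be found deterministically from a stream of $T$ examples in arbitrary order. Consider the logistic or hinge loss, regularization $\lambda$, and examples in the $\ell_1$ unit ball of $\mathbb R^d$. One pass and $\mathrm{poly}(\lambda^{-1}\log(dT))$ bits suffice for constant additive error if the algorithm may use either randomness or exponential time.

We show that a deterministic polynomial-time algorithm needs *polynomially many passes*, under the assumption that random $k$-CNF formulas with $\mathrm{poly}(2^kn)$ clauses have no polynomial-size nonuniform refutations at any sufficiently large width $k=o(n)$. The bound holds for every fixed $\delta>0$, with $T^{1-\delta}$ bits of memory, with $d,1/\lambda\le T^\delta$, and with one feature carrying 99% of the weight. The assumption for polylogarithmic widths alone rules out $2^{(\log T)^\alpha}$ passes for every $\alpha<1$. For constant widths alone it rules out $o(\log T)$ passes. We also show, unconditionally, that the deterministic one-pass algorithm of [1] fails on a sorted stream.

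## 1 Introduction

A stream presents examples $(x_t,y_t)\in\mathbb R^d\times\{-1,1\}$ for $t\in[T]$. We want to identify the large coordinates of
$$w_*=\operatorname*{argmin}_{w\in\mathbb R^d}\ \frac1T\sum_{t=1}^T\ell(y_tw^Tx_t)+\frac\lambda2\|w\|_2^2$$
using little memory. Tai, Sharan, Bailis and Valiant [2] introduced this task for randomly ordered streams. Mahankali and Woodruff [1] considered arbitrary orders and the first two problems below. They also sought a *deterministic* algorithm, whose guarantee would survive inputs that depend on its earlier answers.

**Problem 1** ($\ell_p$ Point Query, $p=1,2$). *Given $i\in[d]$, estimate $w_{*,i}$ to within $\varepsilon\|w_*\|_p$.*

**Problem 2** ($\ell_2$ Heavy Hitters). *List $O(\varepsilon^{-2})$ coordinates, including every $i$ with $|w_{*,i}|\ge\varepsilon\|w_*\|_2$.*

**Problem 3** (Top Feature). *Under the promise that some $i$ has $|w_{*,i}|\ge\max(1,\,0.99\|w_*\|_1)$, list at most $L$ coordinates including $i$. Here $L$ is a constant.*

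We require answers only at the end of the stream. An algorithm for Problem 1 or 2 with a constant $\varepsilon\le0.48$ solves Problem 3, so we prove our lower bounds for Problem 3.

The bounds rest on the difficulty of certifying that a random formula is unsatisfiable. A random $k$-CNF consists of $N$ independent uniform clauses, each on $k$ of the $n$ variables. A *refuter* is a nondeterministic circuit that accepts no satisfiable formula and accepts a random formula with probability at least $0.99$.

**Hypothesis R** (for a class $\mathcal K$ of widths $k=k(n)$). *For every $c$ there is a $k_0$ such that the following holds for each $k\in\mathcal K$ with $k\ge k_0$. Random $k$-CNFs with $N=(2^kn)^c$ clauses do not have refuters of size $N^{O(1)}$ for all large $n$.*

For constant widths, this is the nondeterministic, nonuniform form of the assumption of Daniely and Shalev-Shwartz [3]. The analogous strengthening of Feige's hypothesis [4] is discussed in [5, 6]. The known polynomial-size witnesses for constant $k$ need $n^{k/2-O(1)}$ clauses [7, 8]. The extension to growing widths is a further assumption, which we have not seen in the literature. In every case the number of clauses is only polynomial in the satisfiability threshold, which is of order $2^kn$.

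### 1.1 Our Contributions

**Pass lower bounds.** Our main result is the following.

**Theorem 1.1.** *Let $\ell$ be the logistic or hinge loss, and fix $\delta\in(0,1)$ and $L$. Suppose a deterministic algorithm solves Problem 3 on all streams with $\|x_t\|_1\le1$ and $d,1/\lambda\le T^\delta$. Suppose it keeps at most $T^{1-\delta}$ bits between examples and spends $\mathrm{poly}(T)$ time on each. Let $P(T)$ be the largest number of passes it makes on such streams of length at most $T$.*

*(a) Under Hypothesis R for constant widths, $P(T)$ is not $o(\log T)$.*

*(b) Under Hypothesis R for polylogarithmic widths, $P(T)$ is not $O(2^{(\log T)^\alpha})$ for any $\alpha<1$.*

*(c) Under Hypothesis R for widths $o(n)$, there is a $\beta>0$, depending on the algorithm, such that $P(T)\ge T^\beta$ for infinitely many $T$.*

Taking $\delta$ small covers every space bound of the form $T^{0.99}\,\mathrm{poly}(d/\lambda)$. All three parts follow from one unconditional reduction, Theorem 4.1.

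For Problem 3 with the logistic loss, the resulting picture is as follows. The first two rows are Theorem 5.1.

| Algorithm | Time | Space | Passes |
|---|---|---|---|
| randomized | polynomial | $\mathrm{poly}(\lambda^{-1}\log dT)$ | $1$ |
| deterministic | exponential | $\mathrm{poly}(\lambda^{-1}\log dT)$ | $1$ |
| full gradient descent | polynomial | $\widetilde O(d)$ | $\widetilde O(1/\lambda)$ |
| any deterministic, as in (c) | polynomial | $T^{1-\delta}$ | $(1/\lambda)^{\Omega(1)}$ |

So, under the hypothesis in (c), the pass count of full gradient descent is optimal up to the exponent among efficient deterministic algorithms. Some complexity assumption is unavoidable, because the second row runs in polynomial time if $\mathsf P=\mathsf{NP}$.

**Pointer chasing against efficient algorithms.** Since a small deterministic one-pass summary exists, communication complexity alone proves nothing here. Showing that summaries are hard to compute would not suffice either. In a second pass, an algorithm can evaluate the gradient at its candidate and learn how the candidate is wrong. We need every pass to leave something new hidden.

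We build the stream from blocks, each of which leads from one hidden $n$-bit string to the next. Consider all blocks that cause the same memory transitions. For popular transitions this set is large, and for an efficient algorithm it is also easy to recognize. We prove that, unless random formulas have short refutations, every such set contains a block leading from $a$ to $b$ for *almost all pairs* $(a,b)$. An adversary can then delay fixing each pointer until the algorithm has read the block that depends on it.

**Long chains with polynomial condition number.** The optimal classifier must follow these pointers. A direct convex encoding multiplies errors by a constant at each step, so it supports only logarithmically many steps. We use polynomials that approximate AND with very small error to lower the factor to $1+1/P$ on a chain of length $P$. This is where wide clauses are needed.

**The algorithm of [1].** Theorem 3.2 of [1] asserts an efficient deterministic one-pass guarantee for $\ell_1$ point query, with no assumption on the order. That would contradict Theorem 1.1(a) or its hypothesis. Proposition 5.2 gives a sorted stream on which the assertion fails. The example says nothing about randomly ordered streams.

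### 1.2 Related work

**Space lower bounds for classification.** One-pass and data structure lower bounds are known for logistic regression [9, 10], linear separators [11] and SVMs [12]. They are information-theoretic. By Theorem 5.1, such arguments cannot exceed $\mathrm{poly}(\lambda^{-1}\log dT)$ bits for Problem 3. We know of no earlier lower bound, even for two passes, against arbitrary $\mathrm{poly}(d/\lambda)$ space for this problem. Deterministic and randomized finite-sum optimization have been separated in oracle models [13], where the algorithm cannot inspect the data.

**Coresets.** Small random samples suffice for regularized classification [12, 14]. Discrepancy and repeated halving give small summaries without sampling [15, 16]. For clustering, [17] gives deterministic constructions in exponential time and identifies verification as an obstacle. The linear-size $\ell_1$ sparsifiers of [18] also take exponential time. The preprint [19] states a deterministic construction of $\ell_p$ subspace coresets, which we have not verified. A polynomial-time construction for $p=1$ would give a one-pass algorithm for the hinge loss, and our reduction would then disprove Hypothesis R.

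**Sources of our techniques.** Closest in spirit is the hardness of range avoidance and the remote point problem [20, 21, 22], partly based on assumptions like Rudich's demi-bits [23]. Those tasks are also easy with randomness and conditionally hard without it. Using a popular output of a compressor to certify unsatisfiability is due to Fortnow and Santhanam [24]. We also use Lautemann's covering by shifts [25], the pointer chasing paradigm [26], and a chain of hidden directions reminiscent of Nemirovski's parallel lower bound [27].

### 1.3 Preliminaries

Write $s_+=\max(s,0)$.

**Definition 1.2** (Running Assumptions). *The examples satisfy $\|x_t\|_1\le1$ and have entries of logarithmic bit length. The loss is $\ell(s)=\ln(1+e^{-s})$ or $\ell(s)=(1-s)_+$.*

Both losses are convex, nonincreasing and 1-Lipschitz, and they satisfy
$$s_+\le\ell(-s)\le s_++1,\qquad \ell(1)\le0.32,\qquad\ell(0.1)>0.62. \tag{1}$$
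Since $\ell(0)\le1$, every minimizer lies in the ball of radius $B=\sqrt{2/\lambda}$. If two objectives differ by at most $\Delta$ on this ball, strong convexity shows that their minimizers satisfy
$$\|w_*-w_*'\|_2\le2\sqrt{\Delta/\lambda}. \tag{2}$$

An algorithm knows $T,d,\lambda$ and sees the same order in each pass. We may assume that its time and space bounds hold on all inputs, by cutting it off otherwise. Our proof allows each update to be an arbitrary circuit of size $T^{O(1)}$, and the answer to be any function of the final state.

## 2 Pointers That Efficient Tests Cannot Exclude

We use two known results.

**Theorem 2.1** (Small-Error Approximation of AND [28, 29]). *There is a constant $C_0$ such that, whenever $2^{-k}\le\varepsilon\le1/3$, some real polynomial $q$ of degree at most $C_0\sqrt{k\ln(1/\varepsilon)}$ has $q(0)=1$ and $|q(j)|\le\varepsilon$ for all $j\in[k]$.*

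**Theorem 2.2** (Concentration, Proposition 2.1.1 of [30]). *If $X$ has $N$ independent coordinates, then for every set $\mathcal S$ and every $t\ge0$,*
$$\Pr[X\in\mathcal S]\cdot\Pr[\mathrm{dist}(X,\mathcal S)\ge t]\le e^{-t^2/N},$$
*where $\mathrm{dist}$ is Hamming distance.*

**Definition 2.3** (Admissible Parameters). *Let $n\ge k\ge2$, with $n$ larger than a suitable constant, and put $U=2^kn$. An integer $P\ge1$ is admissible for $(n,k)$ if there are $r\ge1$, $A\ge1$ and a polynomial $h$ of degree at most $r$ such that*
$$h(0)=0,\qquad \frac1A\le h(j)\le1\ \text{ for } j\in[k],\qquad \max(m,P,A^P)\le U,$$
*where $m=\sum_{i\le r}\binom ni$.*

Fix such parameters and an integer $c\ge37$. Put $N=U^c$ and $\rho=U^{-11}$.

A clause is a pair $C=(J,\sigma)$ with $J\subseteq[n]$, $|J|=k$ and $\sigma\in\{\pm1\}^J$. An assignment $a\in\{\pm1\}^n$ *violates* $C$ if $a_J=\sigma$. Let $\phi(a)\in\{\pm1\}^m$ list the multilinear monomials in $a$ of degree at most $r$. Fourier expansion gives a vector $H_C\in\mathbb R^m$ with
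$$\langle H_C,\phi(a)\rangle=h\big(|\{i\in J:a_i\ne\sigma_i\}|\big).$$
This function takes values in $[0,1]$ and depends on $k$ variables. Hence $\|H_C\|_\infty\le1$ and $\|H_C\|_1\le2^k\le U$.

Let $\bar H_a$ be the average of $H_C$ over the clauses that $a$ violates. A random $J$ contains any given position with probability $k/n$, so
$$\langle\bar H_a,\phi(a)\rangle=0,\qquad\langle\bar H_a,\phi(b)\rangle\ge\frac{k}{nA}\ge U^{-2}\quad\text{for }b\ne a. \tag{3}$$

**Definition 2.4** (Links). *A link is a sequence $X=((C_t,D_t))_{t\le N}$ of pairs of clauses. It leads from $a$ to $b$ if both conditions below hold.*

*(L1) There are at most $\rho N$ indices $t$ for which $a$ violates $C_t$ and $b$ does not violate $D_t$.*

*(L2) With $V=\{t: a\text{ violates }C_t\text{ and }b\text{ violates }D_t\}$,*
$$\Big\|\frac1N\sum_{t\in V}(H_{C_t},H_{D_t})-4^{-k}(\bar H_a,\bar H_b)\Big\|_\infty\le\rho .$$

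Read each pair as the implication "if $a$ violates $C_t$, then $b$ violates $D_t$." Condition (L1) says that almost all the implications are true. Condition (L2) says that the ones that fire form a representative sample.

A uniformly random link almost certainly leads nowhere. The next theorem says that, unless refuters exist, an efficient test cannot enforce this.

**Theorem 2.5** (Large Efficient Sets Contain Almost Every Pointer). *Let $\mathcal S$ contain at least an $e^{-\rho^2N/32}$ fraction of all links, and let membership in $\mathcal S$ be decided by a circuit of size $Q$. Then at least one of the following holds.*

*(i) Random $k$-CNFs with $n$ variables and $N$ clauses have a refuter of size $\mathrm{poly}(Q,N)$.*

*(ii) For every $b$, for all but a $\frac1{8n}$ fraction of the strings $a$, some link in $\mathcal S$ leads from $a$ to $b$.*

The proof is in Appendix A.

## 3 Following Pointers with a Linear Classifier

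Fix any $n$ distinct *targets* $b_1,\dots,b_n\in\{\pm1\}^n$. Given a string $a_1$ and links $X_1,\dots,X_P$, we first write a system of linear inequalities in
$$u=(u_0,v_1,\dots,v_{P+1},o)\in\mathbb R\times(\mathbb R^m)^{P+1}\times\mathbb R^n .$$
Each of the following linear forms is meant to be nonpositive.

- **Link $i$:** $\langle H_{D_t},v_{i+1}\rangle-A\langle H_{C_t},v_i\rangle$, for each pair $(C_t,D_t)$ of $X_i$.
- **Source:** $\langle\bar H_{a_1},v_1\rangle$.
- **Box:** $\pm v_{i,I}-u_0$, for all $i\in[P+1]$ and $I\in[m]$.
- **Sink:** $u_0-U^2\langle\bar H_{b_l},v_{P+1}\rangle-o_l$, for each $l\in[n]$.
- **Simplex:** $-o_l$ for each $l\in[n]$, and $\sum_lo_l-u_0$.

The $N$ forms of a link make up one *group*. Every other form is repeated $N$ times to make a group of its own. There are $\Gamma\le5U^2$ groups and $d\le3U^2$ variables. Every form has a coefficient vector $z$ with $\|z\|_1\le U^4$.

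We now turn the forms into examples, all labelled $+1$. Let $M=U^{10}$. Let $K$ be the diagonal matrix with $U^{17}$ on the coordinates of $o$ and $U^{14}$ elsewhere. The form $z$ becomes the example $-MK^{-1}z$, whose $\ell_1$ norm is at most 1. The stream consists of:

1. the link groups, in the order $X_P,X_{P-1},\dots,X_1$;
2. the other groups;
3. $10\Gamma N$ copies of $K^{-1}e_0$, where $e_0$ is the basis vector of $u_0$.

Its length is $T=11\Gamma N$, so $N\le T\le U^3N$. Set $\lambda=U^{-37}$, and round every entry toward zero to a multiple of $T^{-10}$.

**Theorem 3.1** (The Top Feature Is the End of the Chain). *Suppose that $X_i$ leads from $a_i$ to $a_{i+1}$ for each $i\in[P]$, and that $a_{P+1}=b_j$. Then the stream satisfies the promise of Problem 3, and its top feature is the coordinate of $o_j$.*

The proof is in Appendix B. Condition (L1) makes the intended solution nearly feasible. Condition (L2) lets us average the inequalities of link $i$ into
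$$\langle\bar H_{a_{i+1}},v_{i+1}\rangle\le A\langle\bar H_{a_i},v_i\rangle,$$
up to a small error. The source starts this quantity near zero, and the bound $A^P\le U$ keeps it small until it reaches the sink.

## 4 From Few Passes to Short Refutations

**Theorem 4.1** (Unconditional Reduction). *Consider an algorithm as in Theorem 1.1, and let $c=\lceil37/\delta\rceil$. Suppose that $n>L$, that $P$ is admissible for $(n,k)$, and that $P(U^{c+3})\le P$. Then random $k$-CNFs with $n$ variables and $N=(2^kn)^c$ clauses have a refuter of size $N^{O(1)}$. The exponent depends only on the algorithm and on $\delta$.*

Say that $b$ is *reachable* from $a$ through $\mathcal S$ if some link in $\mathcal S$ leads from $a$ to $b$. Call $a$ *rich* for $\mathcal S$ if more than half of all strings, including all $n$ targets, are reachable from it. If there is no refuter, Theorem 2.5 makes most strings rich. The adversary below then defeats the algorithm.

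---

**Algorithm 1** The adversary. It is used only in the analysis and need not be efficient.

Let $\mathcal S_1,\dots,\mathcal S_P$ each be the set of all links. For each pass $j=1,\dots,P$:

1. For $i=P,P-1,\dots,j$, partition $\mathcal S_i$ by the state reached after reading the link from the current state. Replace $\mathcal S_i$ by a largest part, and move to that part's state.
2. Choose a string $a_j$ that is rich for $\mathcal S_j$. If $j>1$, require also that $a_j$ be reachable from $a_{j-1}$ through $\mathcal S_{j-1}$, and fix $X_{j-1}\in\mathcal S_{j-1}$ leading from $a_{j-1}$ to $a_j$.
3. Finish the pass on $X_{j-1},\dots,X_1$ and the remaining examples, all of which are now fixed.

---

Appendix C proves Theorem 4.1. It also deduces Theorem 1.1, using the following admissible values of $P$.

**Lemma 4.2.** *For constant $k\ge2$ and large $n$, the value $P=\lfloor\log_kn\rfloor$ is admissible. Moreover, there is an absolute constant $\gamma>0$ such that, with $\Lambda=\log_2(2n/k)$, the value $P=\lfloor\exp(\gamma k/\Lambda^2)\rfloor$ is admissible whenever $k/\Lambda^2$ is sufficiently large.*

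## 5 One-Pass Algorithms

The next theorem adapts the halving method of [15, 16]. We include it to show that Theorem 1.1 needs both determinism and the time bound.

**Theorem 5.1.** *Let $\varepsilon,\lambda\in(0,1)$, and assume Definition 1.2. For any order of the stream, one pass and $\mathrm{poly}(\lambda^{-1}\varepsilon^{-1}\log(dT))$ bits suffice to output a sparse $\widehat w$ with $\|\widehat w-w_*\|_2\le\varepsilon$. This can be done in randomized polynomial time with success probability $0.99$. It can also be done deterministically, with update time exponential in the space bound, or polynomial if $\mathsf P=\mathsf{NP}$.*

Accuracy $1/4$ solves Problem 3. If $\|w_*\|_2\ge\tau$, as assumed in [1], accuracy $\varepsilon\tau/4$ solves Problems 1 and 2.

The deterministic algorithm of [1] instead averages the iterates of sketched online gradient descent, with step sizes proportional to $1/\sqrt t$. A regret bound controls the loss of each iterate on its own example. In an arbitrary order, it does not control the full objective at the average iterate.

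**Proposition 5.2.** *Fix $\lambda>0$ and use the logistic loss. Let the stream consist of $T/2$ copies of $(e_1,1)$ followed by $T/2$ copies of $(0,1)$. Then $w_*$ is nonzero and independent of $T$. As $T\to\infty$, the estimate of $w_{*,1}$ given by the deterministic version of Algorithm 2 of [1] converges to a value strictly smaller than $w_{*,1}$.*

Both results are proved in Appendix D.

## A Proof of Theorem 2.5

Suppose that (ii) fails for some $b$. Let $E$ be the set of strings $a$ from which no link in $\mathcal S$ leads to $b$. Then $E$ has density greater than $1/(8n)$. We construct a refuter.

**Shifts.** For $g\in\{\pm1\}^n$, let $ag$ denote the coordinatewise product. For a formula $Y$, let $Yg$ be obtained by replacing each clause $(J,\sigma)$ by $(J,\sigma g_J)$. Then $a$ satisfies $Y$ exactly when $ag$ satisfies $Yg$. If $Y$ is uniform, so is $Yg$.

Draw $8n^2$ independent uniform shifts $g_l$. The probability that some $a$ has $ag_l\notin E$ for every $l$ is at most $2^ne^{-n}<1$. We can therefore fix shifts such that every $a$ has $ag_l\in E$ for some $l$.

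**Embedding a formula in a link.** Let $Z=((C'_t,D_t))_t$ be a link and $Y=(C_t)_t$ a formula. Define the link $Z[Y]$ to have $t$-th pair $(C'_t,D_t)$ if $b$ violates $D_t$, and $(C_t,D_t)$ otherwise. If $Z$ and $Y$ are independent and uniform, then $Z[Y]$ is uniform.

Call $Z$ *typical* if, for every $a$, it satisfies (L2) for $(a,b)$ with $\rho/2$ in place of $\rho$. For uniform $Z$, each of the $2m$ coordinates in (L2) compares an average of $N$ independent variables in $[-1,1]$ with its mean. By Hoeffding's inequality,
$$\Pr[Z\text{ is not typical}]\le2^n\cdot2m\cdot2e^{-\rho^2N/8}. \tag{4}$$

**Claim.** *If $Z$ is typical, $a$ satisfies $Y$, and $X$ differs from $Z[Y]$ in at most $\rho N/4$ pairs, then $X$ leads from $a$ to $b$.*

In $Z[Y]$, every pair whose second clause is not violated by $b$ takes its first clause from $Y$. The count in (L1) is thus zero for $Z[Y]$, and at most $\rho N/4$ for $X$. The sum in (L2) involves only pairs whose second clause is violated by $b$, so it is the same for $Z[Y]$ as for $Z$. Changing one pair moves each coordinate of the average by at most $2/N$. The error for $X$ is therefore at most $\rho/2+\rho/2$. This proves the claim.

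**The refuter.** Hardwire $b$, the shifts and a typical $Z$. On input $Y$, guess a link $X^{(l)}$ for each shift $g_l$. Accept if, for every $l$, the link $X^{(l)}$ lies in $\mathcal S$ and is within distance $\rho N/4$ of $Z[Yg_l]$. This circuit has size $\mathrm{poly}(Q,N)$.

Suppose it accepts a formula $Y$ that is satisfied by some $a$. Choose $l$ with $ag_l\in E$. Since $ag_l$ satisfies $Yg_l$, the claim shows that $X^{(l)}\in\mathcal S$ leads from $ag_l$ to $b$. This contradicts the definition of $E$. So no satisfiable formula is accepted.

It remains to choose $Z$. For independent uniform $Z$ and $Y$, each $Z[Yg_l]$ is uniform. By Theorem 2.2, the probability that one of them is farther than $\rho N/4$ from $\mathcal S$ is at most
$$8n^2\,e^{\rho^2N/32}\,e^{-\rho^2N/16}. \tag{5}$$
Since $\rho^2N\ge U^{15}$ and $n,m\le U$, the bounds (4) and (5) sum to less than $0.01$. By averaging, some typical $Z$ makes the circuit accept at least a $0.99$ fraction of all formulas. ∎

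## B Proof of Theorem 3.1

We first ignore the rounding. Write $w=Ku$, and let $z_{g,t}$ be the $t$-th form of group $g$. Define the total violation
$$\Psi(u)=\sum_{g=1}^\Gamma\frac1N\sum_{t=1}^N\langle z_{g,t},u\rangle_+ .$$
Multiplied by $11\Gamma$, the classifier's objective is
$$G(u)=\sum_g\frac1N\sum_t\ell(-M\langle z_{g,t},u\rangle)+10\Gamma\,\ell(u_0)+\frac{11\Gamma\lambda}2\|Ku\|_2^2 .$$
By (1), the first term lies between $M\Psi(u)$ and $M\Psi(u)+\Gamma$.

**Step 1: the intended solution is nearly feasible.** Let $u^\circ$ have $u_0=1$, $v_i=\phi(a_i)$, $o_j=1$, and $o_l=0$ for $l\ne j$. The box and simplex forms are nonpositive at $u^\circ$. So are the source and sink forms, by (3). For a form of link $i$ there are three cases.

- If $a_i$ does not violate $C_t$, its value is at most $1-A\cdot(1/A)=0$.
- If $a_i$ violates $C_t$ and $a_{i+1}$ violates $D_t$, its value is $0$.
- Otherwise its value is at most $1$. By (L1), this case occurs at most $\rho N$ times.

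Hence $M\Psi(u^\circ)\le MP\rho\le1$. Also $\|Ku^\circ\|_2^2\le3U^{36}$, so the last term of $G(u^\circ)$ is at most $\Gamma$. By (1),
$$G(u^\circ)\le1+\Gamma+3.2\Gamma+\Gamma\le6.2\Gamma .$$

**Step 2: the optimum is nearly feasible.** Let $u^*=K^{-1}w_*$. All terms of $G$ are nonnegative, so $\ell(u^*_0)\le0.62$ and $M\Psi(u^*)\le6.2\Gamma$. The first inequality gives $u_0^*>0.1$.

From now on let $u=u^*/u_0^*$, so that $u_0=1$. Since $\Psi$ is positively homogeneous,
$$\Psi(u)\le62\Gamma/M\le\zeta:=U^{-7}.$$
In particular, the box forms give $\|v_i\|_\infty\le2$, and hence $\|v_i\|_1\le2U$.

**Step 3: following the chain.** Put $\theta_i=\langle\bar H_{a_i},v_i\rangle$. The source form gives $\theta_1\le\zeta$. In link $i$, keep only the indices in the set $V$ of (L2), and use $s_+\ge s$. This gives
$$\begin{aligned}\zeta&\ge\frac1N\sum_{t\in V}\big(\langle H_{D_t},v_{i+1}\rangle-A\langle H_{C_t},v_i\rangle\big)\\ &\ge4^{-k}(\theta_{i+1}-A\theta_i)-\rho\big(\|v_{i+1}\|_1+A\|v_i\|_1\big).\end{aligned}$$
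Since $4^k\le U^2$ and $A\le U$,
$$\theta_{i+1}\le A\theta_i+U^2(\zeta+4\rho U^2)\le A\theta_i+2U^{-5}.$$
By induction,
$$\theta_{P+1}\le(P+1)A^P\cdot2U^{-5}\le4U^{-3}.$$

**Step 4: the top feature.** Because $a_{P+1}=b_j$, the $j$-th sink form gives
$$o_j\ge1-U^2\theta_{P+1}-\zeta\ge1-5/U .$$
The simplex forms give $\sum_lo_l\le1+\zeta$ and $\sum_l(-o_l)_+\le\zeta$. Therefore
$$\sum_{l\ne j}|o_l|\le1+\zeta-o_j+2\zeta\le6/U.$$

Now measure $w_*=u_0^*Ku$ in units of $u_0^*U^{17}$. The coordinate of $o_j$ is at least $1-5/U$. The other coordinates of $o$ have total absolute value at most $6/U$. All remaining coordinates have total absolute value at most $2dU^{-3}\le6/U$. So the coordinate of $o_j$ carries a $1-O(1/U)$ fraction of $\|w_*\|_1$, and its value is at least $0.09U^{17}$.

Finally, we account for the rounding. Since $d,1/\lambda\le T$, it changes the objective by at most $B\sqrt d\,T^{-10}\le2T^{-9}$ on the ball of radius $B$. By (2), it moves $w_*$ by less than 1 in $\ell_1$ norm. The promise therefore holds for large $U$. ∎

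## C Proofs of the Lower Bounds

**Proof of Theorem 4.1.** All streams from Section 3 with the given parameters have the same $T,d,\lambda$. They satisfy $U^c\le T\le U^{c+3}$ and $d,1/\lambda\le U^{37}\le T^\delta$. We may assume that the algorithm makes exactly $P$ passes on them. Its number $s$ of memory bits satisfies
$$Ps\le U\cdot U^{(c+3)(1-\delta)}\le U^{c-33}\le\rho^2N/32 .$$

Run Algorithm 1. Each $\mathcal S_i$ is refined at most $P$ times, into at most $2^s$ parts each time. It therefore always contains at least a $2^{-Ps}\ge e^{-\rho^2N/32}$ fraction of all links.

Membership in $\mathcal S_i$ has a circuit of size $T^{O(1)}=N^{O(1)}$. The circuit forms the examples of the link, using the hardwired rounded coefficients. For each refinement so far, it runs the algorithm on these examples from the recorded initial state, and it compares the result with the recorded final state.

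Theorem 2.5 thus applies to every set that arises. If alternative (i) ever holds, we are done. Suppose that (ii) always holds.

*The adversary can always move.* By (ii) and Markov's inequality, at most a $1/(4n)$ fraction of strings $a$ fail to reach more than half of all strings through $\mathcal S_j$. By a union bound, at most a $1/8$ fraction miss some target. So more than half of all strings are rich for $\mathcal S_j$.

For $j>1$, the set $\mathcal S_{j-1}$ has not changed since $a_{j-1}$ was chosen to be rich for it. Hence more than half of all strings are reachable from $a_{j-1}$. The two sets of strings intersect, and Step 2 can be carried out.

*The recorded run is consistent.* After pass $j$, the string $a_1$ and the links $X_1,\dots,X_{j-1}$ are fixed. We claim that every choice of $X_i\in\mathcal S_i$ for $i\ge j$ produces the recorded states throughout passes $1,\dots,j$. For pass $j$, this is ensured by Steps 1 and 3. For earlier passes it follows by induction, because the sets only shrink and $X_{j-1}$ was taken from $\mathcal S_{j-1}$.

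*The algorithm errs.* After pass $P$, every $X_P\in\mathcal S_P$ gives the same final state, and hence the same list. Since $a_P$ is rich, for each $l\in[n]$ some such $X_P$ leads from $a_P$ to $b_l$. By Theorem 3.1, the resulting stream satisfies the promise and has top feature $o_l$. The list must then contain $n>L$ coordinates, a contradiction. ∎

**Proof of Lemma 4.2.** For constant $k$, take $h(j)=j/k$, $r=1$ and $A=k$. Then $m=n+1\le U$ and $P\le A^P\le n$.

For the second statement, take $r=\lfloor k/(8\Lambda)\rfloor$, which is at least $k/(16\Lambda)$. The function $x\mapsto(en/x)^x$ increases on $(0,n]$, and $\Lambda\ge1$. Hence
$$m\le(en/r)^r\le(4e\Lambda2^\Lambda)^{k/(8\Lambda)}\le2^k .$$

Apply Theorem 2.1 with $\varepsilon=1/(3P)$. For small $\gamma$ and large $k/\Lambda^2$, we have $3P\le2^k$, and the degree of $q$ is at most $C_0\sqrt{2\gamma}\,k/\Lambda\le r$. Put
$$h=\frac{1-q}{1+\varepsilon},\qquad A=1+\frac1P.$$
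Then $h(0)=0$. For $j\in[k]$ we have $1\ge h(j)\ge(1-\varepsilon)/(1+\varepsilon)\ge1/A$. Finally, $A^P\le e\le U$. ∎

**Proof of Theorem 1.1.** In each part, suppose that the conclusion fails. We choose widths for which $P(U^{c+3})$ is at most the value in Lemma 4.2 for all large $n$. Theorem 4.1 then gives polynomial-size refuters for $(2^kn)^c$ clauses. Since $c$ depends only on $\delta$, this contradicts Hypothesis R.

(a) Suppose that $P(T)=o(\log T)$. For every constant $k\ge2$ we have $P(U^{c+3})=o(\log n)$, which is eventually at most $\lfloor\log_kn\rfloor$.

(b) Suppose that $P(T)=O(2^{(\log T)^\alpha})$, where we may take $0<\alpha<1$. Let $k=\lceil(\log_2n)^\nu\rceil$ for a constant $\nu>2/(1-\alpha)$. Then $\log U=O(k)$ and $\Lambda\le k^{1/\nu}$. Hence
$$\log P(U^{c+3})=O(k^\alpha)=o(k/\Lambda^2).$$

(c) Suppose that $P(T)=T^{o(1)}$. Write $P(T)\le T^{f(T)}$, where $f$ is nonincreasing and tends to $0$. Choose $k$ with $\sqrt n\le k=o(n)$, letting $n/k$ grow so slowly that $f(2^{\sqrt n})\Lambda^2\to0$. Then $k/\Lambda^2\to\infty$, and
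$$\log P(U^{c+3})\le f(2^{\sqrt n})\cdot O(k)=o(k/\Lambda^2).$$
This completes the proof. ∎

## D Proofs for Section 5

**Proof of Theorem 5.1.** Absorb each label into its example, and put $\Delta=\lambda\varepsilon^2/16$. Round each example toward zero to multiples of $\xi=(\Delta/2B)^2$. The result has at most $1/\xi$ nonzero entries. The rounding error has $\ell_\infty$ norm at most $\xi$ and $\ell_1$ norm at most 1, so its $\ell_2$ norm is at most $\sqrt\xi$. The objective therefore changes by at most $\Delta/2$ on the ball of radius $B$.

Keep buffers numbered $0,1,\dots$, where an example in buffer $j$ has weight $2^j$. New examples enter buffer 0. When a buffer holds $2\mu$ examples, pair them as $(x_i,x_i')_{i\le\mu}$. Move one member of each pair, selected by a sign $\sigma_i$, to the next buffer, and discard the other. At level $j$, this changes the weighted loss on the ball by at most $2^jD(\sigma)$, where
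$$D(\sigma)=\sup_{\|w\|_2\le B}\Big|\sum_{i\le\mu}\sigma_i\big(\ell(w^Tx_i)-\ell(w^Tx'_i)\big)\Big| .$$

The function $\ell-\ell(0)$ is 1-Lipschitz and vanishes at 0. For uniform signs, the contraction inequality (Theorem 4.12 of [31]) gives
$$\mathbb E\sup_{\|w\|_2\le B}\Big|\sum_i\sigma_i\big(\ell(w^Tx_i)-\ell(0)\big)\Big|\le2B\,\mathbb E\Big\|\sum_i\sigma_ix_i\Big\|_2\le2B\sqrt\mu .$$
The same holds for the $x'_i$, so $\mathbb E D(\sigma)\le4B\sqrt\mu$.

The randomized algorithm uses uniform signs. The deterministic algorithm searches for signs with $D(\sigma)\le5B\sqrt\mu$. For this it suffices to approximate $D$ on a grid of inverse-polynomial mesh, over the at most $2\mu/\xi$ coordinates that occur in the buffer. The search takes polynomial space. It asks for a sign vector that passes a polynomial-time test at every grid point, so it takes polynomial time if $\mathsf P=\mathsf{NP}$.

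Level $j$ is halved at most $T/(2^{j+1}\mu)$ times, and at most $\log_2T$ levels are ever halved. The total error in the average loss is thus $O(B\log T/\sqrt\mu)$. In the randomized case, this holds with probability $0.99$ by Markov's inequality. A suitable $\mu=O((B\Delta^{-1}\log T)^2)$ makes the error at most $\Delta/2$.

By (2), the minimizer for the stored weighted examples is within $\varepsilon/2$ of $w_*$. It is supported on their coordinates. The subgradient method on these coordinates finds it to within $\varepsilon/2$ in polynomial time and space. ∎

**Proof of Proposition 5.2.** Let $\psi(x)=1/(1+e^x)$. The optimum is $w_*=\omega e_1$, where $\lambda\omega=\psi(\omega)/2$. Let $x^\circ>0$ solve $\lambda x^\circ=\psi(x^\circ)$. Then
$$\lambda x^\circ/2=\psi(x^\circ)/2<\psi(x^\circ/2)/2.$$
Since $\lambda x-\psi(x)/2$ is increasing, it follows that $\omega>x^\circ/2$.

The sketching matrix $R$ of [1] has unit columns. Its iterates on this stream are therefore $z_t=\xi_tRe_1$, and its estimate is the average of the scalars $\xi_t$.

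During the first half of the stream,
$$\xi_{t+1}=\xi_t-\eta_t\big(\lambda\xi_t-\psi(\xi_t)\big).$$
The derivative of $\lambda x-\psi(x)$ lies in $[\lambda,\lambda+1/4]$. So, for large $t$, each step multiplies $|\xi_t-x^\circ|$ by at most $1-\lambda\eta_t$. Since $\sum_t\eta_t$ diverges, the average over the first half tends to $x^\circ$.

During the second half, $\xi_{t+1}=(1-\lambda\eta_t)\xi_t$ with $\eta_t=\Theta(T^{-1/2})$. These iterates sum to $O(\sqrt T)$. The overall average therefore tends to $x^\circ/2<\omega$. ∎
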